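# Using a Proxy and Keeping It: An All-or-Nothing Law for Extended Bridge Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extended bridge function adjusts for a hidden confounder and retains the proxy used for the adjustment. We ask how much stronger its existence is than the existence of a standard bridge function. Suppose that the proxy has no direct effect on the outcome and measures the confounder with regular symmetric additive noise, with characteristic function $\hat\phi$. Then there are only two possible answers. If $\int_1^\infty t^{-2}\log(1/\hat\phi(t))\,dt$ is finite, every bounded standard bridge can be upgraded to a bounded extended bridge, by a signed kernel that turns one measurement into two independent ones. If the integral is infinite, no outcome that depends on the confounder has a bounded extended bridge. Laplace noise falls on the first side, and Cauchy, logistic, Student and Gaussian noise on the second. For Gaussian proxies, the obstruction persists under direct effects and for unbounded bridges.

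## 1 Introduction

Proximal causal inference corrects for a hidden confounder by means of two proxies. As a running example, consider the effect of a drug $A$ on kidney failure $Y$. Both depend on the unobserved renal function $U$ of a patient. A laboratory value $W$ measures $U$ with error, and a second record $Z$ is also related to $U$. An *outcome bridge function* [Miao et al., 2018] or a *treatment bridge function* [Cui et al., 2024] identifies the law of the potential outcome $Y(a)$.

A physician, however, sees the laboratory value before prescribing and needs the joint law of $Y(a)$ and $W$. The standard outcome bridge does not provide it, because $W$ is integrated out. For the same reason, proxies are used up in the proximal ID algorithm of Shpitser et al. [2023]. Schott [2026] introduced *extended bridge functions*, which retain the proxy and identify the law of $(Y(a),W,Z)$. That paper constructs them for discrete variables with invertible proxy matrices. For continuous variables it assumes their existence, and suggests that conditions like those for standard bridges might suffice.

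We ask what it costs to keep the proxy. If a standard bridge exists, how much more must be assumed to obtain an extended one? One might expect the answer to be some additional smoothness of the outcome model. For additive proxies, we find that it is a property of the measurement error alone: retention is either free or impossible.

In Section 3, we show that continuous proxies require extended bridges to be signed kernels, which may have point masses. Our main result, Theorem 4.5, gives the all-or-nothing law and its exact threshold. We then transfer it to treatment bridges and show that the same threshold decides whether the interventional joint law depends stably on the law of the proxy. Section 5 treats count proxies, Gaussian proxies with direct effects, and asymmetric noise.

Earlier existence results concern standard bridges. They rest on Picard's criterion [Miao et al., 2018; Cui et al., 2024; Ham et al., 2026] or on rank conditions and explicit models [Kallus et al., 2021]. When $W$ has no direct effect, the extended bridge is the operator that Hu and Schennach [2008] diagonalize to identify the full latent law; see Guo et al. [2026] for recent work in that direction. In these terms, we determine when that operator is bounded in total variation.

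Our tools have analytic precedents. Extended bridges are pointwise multipliers of a function space. Sobolev-type spaces have many multipliers [Strichartz, 1967; Bourgain and Li, 2014], whereas the Fock space has only constant ones [Zhu, 2012]. Our construction uses a paraproduct decomposition [Bony, 1981], and the threshold is the logarithmic integral of Paley and Wiener [1934]. Signed kernels between location models appear in Lou et al. [2024], and signed copying of quantum states in Parzygnat et al. [2024]. To our knowledge, neither the threshold for extended bridges nor the all-or-nothing law has been described before.

## 2 Notation and conventions

State spaces are standard Borel. We fix a treatment level $a$ and a value of the measured covariates, which we omit. A *kernel* $H$ assigns to each point $v$ a finite signed measure $H(\cdot\mid v)$, measurably in $v$. It acts on measures by $H\mu=\int H(\cdot\mid v)\,\mu(dv)$. We write $\|\mu\|$ for the total variation norm and call $H$ *bounded* if
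$$\|H\|:=\sup_v\|H(\cdot\mid v)\|<\infty .$$
We identify densities with their measures.

Let $\hat\mu(t)=\int e^{it\cdot x}\mu(dx)$. The transforms of finite complex measures form the Banach algebra $B(\mathbb R^d)$, with norm $\|\hat\mu\|_B=\|\mu\|$. Appendix I collects the facts about it that we use. For regular variation we refer to Bingham et al. [1987]. The letter $C$ denotes constants that may change from line to line.

## 3 Bridge kernels and the retention problem

We work in the setting of Schott [2026], with proxies that are measured before treatment.

**Assumption 1** (Proximal model). $(Y(a),W)\perp\!\!\!\perp(Z,A)\mid U$, $Y=Y(a)$ on $\{A=a\}$, and $p(a\mid Z,U)>0$ almost surely.

**Assumption 2** (Completeness). If $g$ is bounded and $\mathbb E[g(U)\mid Z,A=a]=0$, then $g(U)=0$ almost surely.

**Definition 3.1** (Bridges). A kernel $H$ from $\mathcal X_W$ to $\mathcal X_Y\times\mathcal X_W$ is an *extended bridge* if, for all Borel sets $D$,
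$$\mathbb E[H(D\mid W)\mid Z,A=a]=\mathbb P\big((Y,W)\in D\mid Z,A=a\big). \tag{1}$$
A *standard bridge* is a kernel $h$ from $\mathcal X_W$ to $\mathcal X_Y$ that satisfies the same equation with $Y$ in place of $(Y,W)$.

If $H(\cdot\mid v)$ has a density, that density is an extended outcome bridge function in the sense of Schott [2026]. The identification argument given there also applies to kernels. We write $p_u$ for the law of $W$ given $U=u$.

**Lemma 3.2** (Latent bridge equation). Under Assumptions 1 and 2, a bounded kernel $H$ satisfies (1) if and only if
$$Hp_u=\mathbb P\big((Y(a),W)\in\cdot\mid U=u\big)\quad\text{for almost all }u. \tag{2}$$
In that case, $\mathbb P\big((Y(a),W)\in D,\ Z\in D'\big)=\mathbb E[H(D\mid W)1_{D'}(Z)]$. The analogous equivalence holds for standard bridges.

*Proof.* Let $g_D(u)$ be the difference of the two sides of (2), evaluated at $D$. By Assumption 1, the difference of the two sides of (1) is $\mathbb E[g_D(U)\mid Z,A=a]$. Apply Assumption 2 to the sets of a countable generating algebra. For the formula, multiply (2) by $\mathbb P(Z\in D'\mid U=u)$ and integrate over $u$. ∎

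The passage from functions to kernels is necessary. Square-integrable extended bridge functions exist only when the dependence between the proxies has finite rank.

**Proposition 3.3** (Functions force finite rank). Let $\nu$ be the law of $W$ given $A=a$, and suppose that $W$ given $(Z,A)=(z,a)$ has a density $r_z\in L^2(\nu)$. Suppose that an extended bridge satisfies $H(\mathcal X_Y\times dw\mid v)=k(w,v)\,\nu(dw)$ with $\kappa:=\|k\|^2_{L^2(\nu\otimes\nu)}<\infty$. Then almost all $r_z$ lie in a space of dimension at most $\kappa$.

*Proof.* Marginalizing (1) over $y$ gives $\int k(\cdot,v)r_z(v)\,\nu(dv)=r_z$. An operator with squared Hilbert–Schmidt norm $\kappa$ fixes at most $\kappa$ orthonormal vectors. ∎

By Lemma 3.2, the existence of a bounded bridge depends only on the proxy mechanism $(p_u)$ and on the law of $Y(a)$ given $(W,U)$. We call this law the *outcome*. Marginalization turns every extended bridge into a standard one, and our question concerns the converse.

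> **Problem 1** (Retention problem). Fix a proxy mechanism $(p_u)$. Does every outcome with a bounded standard bridge have a bounded extended bridge? Does any outcome that depends on $U$ have one?

## 4 Retaining an additive proxy

### 4.1 Motivation: cloning the proxy

If the laboratory had run its assay twice, we could use one result for the adjustment and keep the other. It is enough to imitate the second run with a signed kernel.

**Definition 4.1** (Cloning). The proxy is *clonable* if there is a bounded kernel $S$ from $\mathcal X_W$ to $\mathcal X_W^2$ with $Sp_u=p_u\otimes p_u$ for almost all $u$.

**Proposition 4.2** (Upgrading a standard bridge). Let $S$ clone the proxy. Suppose that a bounded kernel $h(\cdot\mid w,v')$ satisfies
$$\int h(\cdot\mid w,v')\,p_u(dv')=\mathbb P(Y(a)\in\cdot\mid W=w,U=u)$$
for almost all $(w,u)$. Then
$$H(D\mid v)=\int S(dw,dv'\mid v)\int 1_D(y,w)\,h(dy\mid w,v')$$
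satisfies (2), and $\|H\|\le\|S\|\,\|h\|$.

*Proof.* Integrating over $v$ against $p_u$ replaces $S(dw,dv'\mid v)$ by $p_u(dw)\,p_u(dv')$. The integral over $v'$ then gives the law of $Y(a)$ given $(W,U)=(w,u)$. ∎

If $W$ has no direct effect on $Y$, we can take $h$ to be a standard bridge, with no dependence on $w$. The analyst does not need to know $S$. Its existence ensures that the observed equation (1) can be solved.

### 4.2 Setup and assumptions

**Assumption 3** (Additive proxy). $W=U+\varepsilon$, where $U$ has a positive density on $\mathbb R$ and $\varepsilon$ is independent of $U$ with density $\phi$. We write $\phi_u=\phi(\cdot-u)$.

**Assumption 4** (Regular noise). The density $\phi$ is symmetric, and $\hat\phi=e^{-\omega}$ is positive. For large $t$, the function $\omega$ is twice continuously differentiable and $\omega(t)\ge c\log t$ for some $c>0$. The limit $\gamma=\lim_{t\to\infty}\omega'(t)\in[0,\infty]$ exists. If $\gamma\in\{0,\infty\}$, then $|\omega''|$ is regularly varying.

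**Assumption 5** (No direct effect). $Y(a)\perp\!\!\!\perp W\mid U$.

We record two consequences of Assumption 4. If $\gamma\in\{0,\infty\}$, then $\omega''$ eventually has a constant sign. Since $\omega$ is unbounded, this sign is negative for $\gamma=0$ and positive for $\gamma=\infty$. Integrating $|\omega''|$ over $[t,2t]$ or $[t/2,t]$, respectively, gives
$$t|\omega''(t)|\le C\omega'(t)\quad\text{for large }t. \tag{3}$$
Thus, for every value of $\gamma$, the derivative $\omega'$ is eventually positive and
$$\omega'(t+\xi)/\omega'(t)\to1\quad\text{as }t\to\infty,\text{ locally uniformly in }\xi. \tag{4}$$

Under Assumptions 3 and 4, no bounded extended bridge has a density. Indeed, $H(\mathcal X_Y\times\cdot\mid v)$ and $\delta_v$ act in the same way on almost all $\phi_u$. These span a dense subspace of $L^1$, so the two kernels agree for almost all $v$.

### 4.3 The all-or-nothing law

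The deciding condition is
$$\int_1^\infty\frac{\omega(t)}{t^2}\,dt<\infty. \tag{5}$$
Integration by parts shows that it is equivalent to $\int^\infty\omega'(t)\,dt/t<\infty$.

To clone an additive proxy, we look for a finite signed measure $\beta$ on $\mathbb R^2$ and let $S(\cdot\mid v)$ be its translate by $(v,v)$. Taking Fourier transforms shows that $S\phi_u=\phi_u\otimes\phi_u$ exactly when $\hat\beta$ equals
$$\Phi(s,t):=\frac{\hat\phi(s)\,\hat\phi(t)}{\hat\phi(s+t)}.$$
For Laplace noise, $\hat\phi(t)=(1+t^2)^{-1}$, and expanding $1+(s+t)^2$ gives
$$\beta=\phi\otimes\delta_0+\delta_0\otimes\phi-\big(1+2\operatorname{sgn}(x_1x_2)\big)\,\phi(x_1)\phi(x_2)\,dx_1dx_2 .$$
This measure has norm 4. Retaining a Laplace proxy therefore increases the norm of a bridge by a factor of at most 4. A cloning measure exists in much greater generality.

**Proposition 4.3** (Construction). Under Assumption 4 and condition (5), $\Phi\in B(\mathbb R^2)$.

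We give the proof in Appendix II. The next result shows that, when (5) fails, even a single nonconstant function of $U$ cannot be handled.

**Proposition 4.4** (Obstruction). Let Assumption 4 hold and let (5) fail. Suppose that $m\in L^\infty(\mathbb R)$ and a bounded kernel $T$ on $\mathbb R$ satisfy
$$T(g*\phi)=(mg)*\phi\quad\text{for all }g\in L^1(\mathbb R). \tag{6}$$
Then $m$ is constant almost everywhere.

*Proof.* Define $\Lambda(\hat g)=\int mg$ for $g\in L^1$, so that $|\Lambda(\hat g)|\le\|m\|_\infty\|\hat g\|_B$. We will show that $\Lambda$ vanishes on $C_c^\infty(\mathbb R\setminus\{0\})$. Then the distribution $\hat m$ is supported at the origin, so $m$ is a bounded polynomial and hence constant.

*Step 1: a Fourier identity.* Put
$$\tau_t(v)=\int e^{it(w-v)}T(dw\mid v),\qquad \phi^t(x)=e^{itx}\phi(x),\qquad F_t(\xi)=e^{\omega(t+\xi)-\omega(t)}.$$
Apply (6) to $e^{-itu}g(u)$ and take the Fourier transform at $t$. This gives
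$$\int\tau_t(v)\,(g*\phi^t)(v)\,dv=\hat\phi(t)\,\Lambda(\hat g).$$
Let $\chi\in C^1_c(\mathbb R)$ and write $\chi=\hat f$ with $f\in L^1$. When $|t|$ is large enough, depending only on the support of $\chi$, the function $\chi/\hat\phi(t+\cdot)$ is also in $C_c^1$. Choosing it as $\hat g$ gives $g*\phi^t=f$, and therefore
$$G(t):=\int\tau_t(v)f(v)\,dv=\Lambda(\chi F_t)\quad\text{for large }|t|. \tag{7}$$
The function $G$ is the transform of the image of the measure $f(v)\,T(dw\mid v)\,dv$ under the map $(w,v)\mapsto w-v$. Hence
$$\sup_t|G(t)|\le\|G\|_B\le\|T\|\,\|\chi\|_B. \tag{8}$$
Since $\omega$ is even, we also have $F_{-t}(\xi)=F_t(-\xi)$.

*Step 2: the case $\gamma=\infty$.* Let $\chi\in C_c^\infty$ be supported in $[b,b']$ with $b>0$. Applying (7) and (8) to $\chi/F_t$ gives
$$|\Lambda(\chi)|\le\|T\|\,\|\chi/F_t\|_B .$$
By (4), the function $\chi/F_t$ and its derivative are $O\big(\omega'(t)e^{-b\omega'(t)/2}\big)$. This tends to zero, so $\Lambda(\chi)=0$ by fact (F2) of Appendix I. For $\chi$ supported on the negative axis, use $-t$ in place of $t$.

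*Step 3: the case $\gamma<\infty$.* Let $\Sigma(\xi)=2\sinh(\gamma\xi)/\gamma$, read as $2\xi$ if $\gamma=0$. The function
$$\xi\mapsto\frac{F_t(\xi)-F_t(-\xi)}{\omega'(t)}$$
vanishes at zero. By (4), its derivative converges locally uniformly to $2\cosh(\gamma\xi)$. It therefore converges to $\Sigma$ in $C^1$ on compact sets. For $\chi\in C_c^\infty$, equation (7) and (F2) give
$$\frac{G(t)-G(-t)}{\omega'(t)}\to\Lambda(\chi\Sigma). \tag{9}$$
On the other hand, the sine integrals $\int_{t_1}^{t_2}\sin(tx)\,dt/t$ are bounded uniformly in $x$, $t_1$ and $t_2$. Hence
$$\Big|\int_{t_1}^{t_2}\big(G(t)-G(-t)\big)\frac{dt}{t}\Big|\le C\|G\|_B .$$
Since $\omega'$ is eventually positive and $\int^\infty\omega'(t)\,dt/t=\infty$, this bound forces the limit in (9) to be zero. The function $\Sigma$ vanishes only at the origin, so every element of $C_c^\infty(\mathbb R\setminus\{0\})$ has the form $\chi\Sigma$. ∎

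Combining these results answers Problem 1.

**Theorem 4.5** (All-or-nothing law). Let Assumptions 1–4 hold, and let the outcome range over those that satisfy Assumption 5. The following are equivalent.

1. Condition (5) holds.
2. The proxy is clonable.
3. Every outcome with a bounded standard bridge has a bounded extended bridge.
4. Some outcome that depends on $U$ has a bounded extended bridge.

*Proof.* Proposition 4.3 shows that 1 implies 2. Proposition 4.2 and Lemma 3.2 show that 2 implies 3.

The binary outcome with $\mathbb P(Y(a)=1\mid U=u)=(1+\hat\phi(1)\cos u)/2$ has the standard bridge $h(\{1\}\mid v)=(1+\cos v)/2$. Thus 3 implies 4.

Finally, assume 4. Choose a set $D$ for which $m(u)=\mathbb P(Y(a)\in D\mid U=u)$ is not almost everywhere constant, and put $T(\cdot\mid v)=H(D\times\cdot\mid v)$. By (2) and Assumption 5, $T\phi_u=m(u)\phi_u$ for almost all $u$. Integrating against $g(u)$ gives (6), and Proposition 4.4 yields 1. ∎

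The following noise laws all satisfy Assumption 4.

| Noise | $\omega(t)$ for large $t$ | Retention |
|---|---|---|
| Laplace, symmetric variance-gamma, Linnik | $\asymp\log t$ | free |
| Symmetric stable, $\alpha<1$ | $t^\alpha$ | free |
| Pólya type, $p>1$ | $t/(\log t)^p$ | free |
| Pólya type, $0<p\le1$ | $t/(\log t)^p$ | impossible |
| Cauchy, logistic, Student | $\asymp t$ | impossible |
| Symmetric stable, $\alpha>1$, including Gaussian | $t^\alpha$ | impossible |

For the Pólya-type rows, extend $\omega$ to a concave increasing function on $[0,\infty)$ with $\omega(0)=0$. Then $e^{-\omega(|t|)}$ is a characteristic function by Pólya's criterion.

The threshold differs from the division into ordinary smooth and supersmooth noise that governs deconvolution rates [Fan, 1991]. Stable noise with $\alpha<1$ is supersmooth, yet it can be cloned. In our example, a laboratory value with Laplace error can be kept at no additional cost in assumptions. With logistic error, no regularity condition on the outcome model helps, short of independence from $U$.

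### 4.4 Treatment bridges and stability

The same law holds for the other proxy. In kernel form, the extended treatment bridge equation of Schott [2026] reads
$$\mathbb E[Q(D\mid Z)\mid W,A=a]=\frac{\mathbb P(Z\in D\mid W)}{p(a\mid W)}. \tag{10}$$
A standard treatment bridge is a function $q$ with $\mathbb E[q(Z)\mid W,A=a]=1/p(a\mid W)$.

**Corollary 4.6** (Treatment bridges). Let Assumption 1 hold, and let Assumptions 2–4 hold with $W$ and $Z$ exchanged. Suppose that $A\perp\!\!\!\perp Z\mid U$ and that $p(a\mid U)$ is bounded away from zero. If (5) holds, then (10) has a bounded solution whenever a bounded standard treatment bridge exists. If (5) fails, then (10) has a bounded solution only if $p(a\mid U)$ is constant.

*Proof.* Put $m(u)=1/p(a\mid u)$. By Bayes' rule, the right-hand side of (10) equals $\mathbb E[m(U)\phi_U(D)\mid W,A=a]$. By completeness, (10) is therefore equivalent to $Q\phi_u=m(u)\phi_u$ for almost all $u$. Likewise, the standard equation is equivalent to $\int q\,\phi_u=m(u)$. Under (5), take
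$$Q(D\mid v)=\int S(dz,dv'\mid v)\,1_D(z)\,q(v').$$
Otherwise, apply Proposition 4.4. ∎

The threshold can also be stated without reference to extended bridges. Consider populations that share the proxy mechanism and the outcome but differ in the density $\mu$ of $U$. Write $\mu_W$, $\mu_Y$ and $\mu_{YW}$ for the resulting laws of $W$, $Y(a)$ and $(Y(a),W)$. A bounded standard bridge gives $\|\mu_Y-\mu_Y'\|\le\|h\|\,\|\mu_W-\mu_W'\|$. The joint law need not be stable in this sense.

**Corollary 4.7** (Stability of the joint law). Let Assumptions 1–5 hold for an outcome that depends on $U$ and has a bounded standard bridge. Then (5) holds if and only if there is a constant $L$ with
$$\|\mu_{YW}-\mu'_{YW}\|\le L\,\|\mu_W-\mu'_W\|$$
for all positive probability densities $\mu$ and $\mu'$.

*Proof.* Under (5), take $L=\|H\|$. Conversely, suppose that the bound holds, and choose a nonconstant $m$ as in the proof of Theorem 4.5.

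Every real $g\in L^1$ with $\int g=0$ is a multiple of some $\mu-\mu'$. Hence $\|(mg)*\phi\|\le L\|g*\phi\|$ for such $g$. For general $g$, subtract $(\int g)\mu$ and use $|\int g|\le\|g*\phi\|$. This gives the same inequality with constant $2L+1$.

Since $L^1*\phi$ is dense in $L^1$, the map $g*\phi\mapsto(mg)*\phi$ extends to a bounded operator on $L^1$. By (F4), it is given by a bounded kernel. Proposition 4.4 now yields (5). ∎

## 5 Beyond regular additive noise

We first give an obstruction that needs neither symmetry nor additivity. It uses the Liouville argument that is familiar from the Fock space.

**Proposition 5.1** (Entire proxy families). Let Assumptions 1, 2 and 5 hold. Suppose that the support of $U\in\mathbb R$ has an accumulation point, and that $u\mapsto p_u$ extends from this support to an entire function with values in an $L^1$ space. If a bounded extended bridge exists, then $Y(a)\perp\!\!\!\perp U$.

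*Proof.* Fix $D$, put $T(\cdot\mid v)=H(D\times\cdot\mid v)$, and let $m(z)$ be the total mass of $Tp_z$. Then $m$ is entire, and $m(U)=\mathbb P(Y(a)\in D\mid U)$ almost surely. By continuity, $Tp_z=m(z)p_z$ on the support of $U$.

By the identity theorem, this equation holds for all complex $z$, and every $p_z$ has total mass one. In particular, $p_z\ne0$. Hence $|m(z)|\le\|T\|$ everywhere, and $m$ is constant. ∎

This covers Poisson and binomial proxies of a continuous confounder. It also covers every additive noise with an independent Gaussian component, however small.

For Gaussian noise, we can drop both boundedness and Assumption 5. We use the theorem of Hardy [1933]: if $|g(x)|\le Ce^{-bx^2}$ and $|\hat g(t)|\le Ce^{-t^2/(4b)}$, then $g$ is a multiple of $e^{-bx^2}$.

**Theorem 5.2** (Gaussian proxies). Let Assumption 3 hold with standard normal noise. Suppose that a kernel $H$ satisfies (2) and
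$$\int\|H(\cdot\mid v)\|\,e^{-cv^2/2}\,dv<\infty\quad\text{for some }c\in(0,1). \tag{11}$$
Then $Y(a)\perp\!\!\!\perp U\mid W$.

*Proof.* Fix $D$. Put $T(\cdot\mid v)=H(D\times\cdot\mid v)$ and $m(w,u)=\mathbb P(Y(a)\in D\mid W=w,U=u)$. By (11), the signed measure
$$\Theta(dw,dv)=T(dw\mid v)\,e^{-cv^2/2}\,dv$$
is finite. If $N$ is a Lebesgue null set, then (2) gives $\int T(N\mid v)\phi(v-u)\,dv=0$ for almost all $u$. By uniqueness of Laplace transforms, $T(N\mid\cdot)=0$ almost everywhere. The same holds for all Borel subsets of $N$, so $\Theta$ vanishes on $N\times\mathbb R$. We can therefore disintegrate $\Theta=dw\,\theta_w(dv)$, with finite signed measures $\theta_w$.

Dividing (2) by $\phi(w-u)$ now gives, for almost all $(w,u)$,
$$m(w,u)=f_w(u):=e^{w^2/2}\int e^{u(v-w)}e^{-(1-c)v^2/2}\,\theta_w(dv).$$
For almost every $w$, the function $f_w$ is entire and bounded by one on the real line. It also satisfies $|f_w(x+iy)|\le C_we^{x^2/(1-c)}$.

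Take $b>1/(1-c)$ and put $g(z)=f_w(z)e^{-bz^2}$. Then $|g(x)|\le e^{-bx^2}$ for real $x$. Shifting the contour of the Fourier integral to height $y$ gives $|\hat g(t)|\le Ce^{by^2-ty}$. The choice $y=t/(2b)$ gives $|\hat g(t)|\le Ce^{-t^2/(4b)}$. By Hardy's theorem, $f_w$ is constant. ∎

If $U$ is Gaussian, condition (11) follows from $\mathbb E\|H(\cdot\mid W)\|<\infty$. An integrable extended bridge at the latent level then exists only if $U$ carries no information about $Y(a)$ beyond $W$. For example, let $Y(a)=a+\lambda U+\sigma\eta$, with independent standard normal $\eta$ and $\sigma>|\lambda|>0$. The probability kernel $N(a+\lambda v,\sigma^2-\lambda^2)$ is a standard bridge, but (2) has no integrable solution.

Finally, Theorem 4.5 does not extend to asymmetric noise by replacing $\hat\phi$ with $|\hat\phi|$. Let $V=e^W$ be exponentially distributed with mean $e^U$. The noise is then of Gumbel type, and $|\hat\phi(t)|=|\Gamma(1+it)|$ decays exponentially. Consider the binary outcome with success probability $m(u)=\exp(-e^{-u})$. On the scale of $V$, memorylessness shows that
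$$T(\cdot\mid v)=1\{v>1\}\,\delta_{v-1}$$
satisfies $Tp_u=m(u)p_u$. Using $T$ for success and $\delta_v-T$ for failure gives a bounded extended bridge.

## 6 Summary

We compared extended bridges with standard bridges for continuous confounders. For regular symmetric additive noise, a single integral decides between two extremes. Either the proxy can be cloned and the extended assumption adds nothing, or the assumption fails for every outcome that depends on the confounder and is not directly affected by the proxy. In the first case, the identification formula of Schott [2026] holds under the usual bounded bridge assumption, once bridges are allowed to be kernels. In the second, the joint law is not Lipschitz in the law of the proxy, even when the marginal law is.

Our negative results concern bridges and stability. They do not exclude identification by other means, such as spectral decomposition. Outside the Gaussian case, they assume bounded kernels and no direct effect of the proxy. We have not classified asymmetric or multivariate noise, although a product of clonable proxy mechanisms is clonable. Estimation also remains open. The point masses in these bridges suggest that estimators should include a singular part, since a smooth function of two proxy values cannot solve the equation exactly.

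## Appendix

### I The Fourier–Stieltjes algebra

We use the following standard facts.

**(F1)** Invertible linear changes of variables preserve $\|\cdot\|_B$. If $F\in B(\mathbb R)$, then $F(s)$, $F(t)$ and $F(s+t)$ belong to $B(\mathbb R^2)$ with the same norm.

**(F2)** Let $F$ be supported in $\prod_{i\le d}[-2R_i,2R_i]$. Suppose that $\partial^\kappa F$ is continuous and $|R^\kappa\partial^\kappa F|\le M$ for all $\kappa\in\{0,1\}^d$. Then $F$ is the transform of an integrable function, and $\|F\|_B\le C_dM$. To see this, rescale to $R_i=1$, apply the Cauchy–Schwarz inequality with weight $\prod_i(1+x_i^2)$, and use Plancherel's theorem.

**(F3)** Let $\phi\in L^1$ have a transform without zeros. Then $F/\hat\phi\in B(\mathbb R)$ for every compactly supported $F\in B(\mathbb R)$, and $L^1*\phi$ is dense in $L^1$. These are Wiener's lemma and Wiener's Tauberian theorem [Katznelson, 2004, Chapter VIII].

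**(F4)** Every bounded operator from $L^1(\mathbb R)$ into the finite measures on $\mathbb R$ is given by a bounded kernel. This is the Dunford–Pettis representation of operators into the dual of a separable space [Dunford and Schwartz, 1958, Section VI.8].

### II Proof of Proposition 4.3

Condition (5) forces $\gamma=0$. Thus $\omega''<0<\omega'$ for large $t$, and (3) holds.

*Step 1: removing low frequencies.* Let $\tilde\omega\ge0$ be an even $C^2$ function that agrees with $\omega$ outside a compact set. Let $\zeta\in C_c^\infty$ equal one on that set. By (F2) and (F3), both
$$e^{\tilde\omega-\omega}=1-\zeta+\hat\phi\,\zeta e^{\tilde\omega}\qquad\text{and}\qquad e^{\omega-\tilde\omega}=1-\zeta+\zeta e^{-\tilde\omega}/\hat\phi$$
belong to $B(\mathbb R)$. By (F1), we may replace $\omega$ by $\tilde\omega$ in
$$\Phi(s,t)=e^{\omega(s+t)-\omega(s)-\omega(t)}.$$
After a dilation, we may also assume that $\omega''<0<\omega'$ and (3) hold on $[1/2,\infty)$. In particular, $\omega'$ is bounded, and it varies by at most a fixed factor on each interval $[t,2t]$ with $t\ge1/2$.

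*Step 2: size estimates.* For $t\ge1/2$, define
$$\rho(t)=\omega(t)-t\omega'(t),$$
$$\Omega(t)=1+t\int_t^\infty\frac{\omega(x)}{x^2}\,dx=1+\omega(t)+t\int_t^\infty\frac{\omega'(x)}{x}\,dx .$$
Both functions are increasing, and $\Omega(2t)\le2\Omega(t)$. Put $\Omega_j=\Omega(2^j)$, $\eta_0=1$, and $\eta_j=e^{-\rho(2^{j-1})}$ for $j\ge1$.

Let $\psi$ be smooth and even, equal to one on $[-1,1]$, and supported in $[-2,2]$. Put $\psi_j=\psi(2^{-j}\cdot)$, $\chi_0=\psi_0$, and $\chi_j=\psi_j-\psi_{j-1}$ for $j\ge1$. Then $\sum_j\chi_j=1$. For $j\ge1$, the function $\chi_j$ is supported in $2^{j-1}\le|t|\le2^{j+1}$. Step 1 gives
$$2^j|\omega'|+4^j|\omega''|\le C\Omega_j\ \text{ on }\operatorname{supp}\chi_j,\qquad\sum_{l\ge j}2^j\omega'(2^l)\le C\Omega_j. \tag{12}$$
For $1/2\le|s|\le|t|$, monotonicity and concavity give
$$\omega(s+t)\le C+\omega(|s|+|t|)\le C+\omega(t)+|s|\,\omega'(|s|).$$
Hence $\Phi(s,t)\le Ce^{-\rho(|s|)}$. Since $\Phi$ is symmetric, it follows that, for $j\le l$,
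$$\Phi(s,t)+e^{-\omega(s)}\le C\eta_j\quad\text{on the support of }\chi_j(s)\chi_l(t). \tag{13}$$
For $j=0$, this bound holds because $\omega'$ is bounded.

We decompose $\Phi$ into the pieces $\chi_j(s)\chi_l(t)\Phi(s,t)$. By symmetry, it suffices to treat $j\le l$.

*Step 3: comparable frequencies.* Let $j\le l\le j+2$ and put $r=s+t$. On the support of the piece, $|r|\le2^{j+4}$. The piece is therefore the sum over $0\le n\le j+4$ of
$$\chi_j(s)\,\chi_l(r-s)\,\chi_n(r)\,e^{\omega(r)-\omega(s)-\omega(r-s)} .$$
In the coordinates $(s,r)$, apply $2^j\partial_s$, $2^n\partial_r$, or their product. By (12), the resulting derivatives of the exponent are at most $C\Omega_j$. Those of the cutoffs are at most $C$. By (13) and (F2), each summand has norm at most $C\eta_j\Omega_j^2$. For fixed $j$, these pieces contribute at most $C(j+1)\eta_j\Omega_j^2$.

*Step 4: separated frequencies.* Let $l\ge j+3$, so that $|s|\le|t|/2$ on the support of the piece. Write
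$$\Phi=e^{-\omega(s)}+e^{-\omega(s)}(e^{\Delta}-1),\qquad\Delta=\omega(s+t)-\omega(t).$$
Summed over $l\ge j+3$, the first term contributes
$$\chi_j(s)e^{-\omega(s)}\big(1-\psi_{j+2}(t)\big).$$
By (F1), (F2), (12) and (13), its norm is at most $C\eta_j\Omega_j$.

For the second term, put $d_{jl}=2^j\omega'(2^l)$, so that $d_{jl}\le C\Omega_j$. The mean value theorem and (3) give
$$|\Delta|+2^j|\partial_s\Delta|+2^l|\partial_t\Delta|+2^{j+l}|\partial_s\partial_t\Delta|\le Cd_{jl}.$$
We also have $|e^\Delta-1|\le|\Delta|\max(1,e^\Delta)$, and $e^{-\omega(s)}\max(1,e^\Delta)\le C\eta_j$ by (13). Applying (F2) with $R=(2^j,2^l)$ yields
$$\big\|\chi_j(s)\chi_l(t)e^{-\omega(s)}(e^\Delta-1)\big\|_B\le C\eta_j\Omega_j\,d_{jl}.$$
By (12), the sum over $l$ is at most $C\eta_j\Omega_j^2$.

*Step 5: summation.* The series obtained in Steps 3 and 4 converges pointwise to $\Phi$. It converges absolutely in $B(\mathbb R^2)$ provided that
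$$\sum_j(j+1)\,\eta_j\Omega_j^2<\infty. \tag{14}$$
Let $\alpha-2$ be the index of regular variation of $|\omega''|$. Since $\omega'(t)=\int_t^\infty|\omega''|$ is finite and $\omega$ is unbounded, we have $0\le\alpha\le1$.

If $\alpha>0$, then $\rho'(t)=t|\omega''(t)|\ge t^{\alpha/2-1}$ for large $t$. Thus $\rho$ grows at least like a positive power of $t$, while $\Omega(t)\le Ct$. This gives (14).

If $\alpha=0$, Karamata's theorem shows that $\omega$ is slowly varying, that $t\omega'(t)=o(\omega(t))$, and that $\Omega(t)\sim\omega(t)$. Hence $\eta_j\Omega_j^2\le Ce^{-\omega(2^j)/2}$. Since $\omega(t)\ge c\log t$ for large $t$, these terms decay geometrically, and (14) follows. ∎
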